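\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{The strong law of large numbers for martingale arrays\\
without a common filtration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study martingale-difference arrays whose entries are bounded in $L^p$,
$1<p<\infty$, and move by at most $n^{-\alpha}$ in $L^p$ between rows $n-1$ and
$n$. Each row may have its own filtration. We prove a maximal inequality that is
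sharp up to a constant depending on $p$, and we characterize the non-increasing
normalizations for which all such arrays obey the strong law. The worst-case
growth exponent agrees, for every $\alpha\ge0$, with the one for a common
filtration if and only if $p\ge2+\sqrt2$. For $p=2$ and $\alpha=1$ it is $3/4$
instead of $1/2$. Nested filtrations restore the exponent, but for $p>2$ and
$0<\alpha<1$ they still cost exactly a factor $\sqrt{\log n}$. We also show that
Atchad\'e's strong law fails without a common filtration, even when its
remainder term is identically zero.
\end{abstract}

\noindent\textit{AMS subject classifications:} 60F15, 60G42, 60E15.\\
\textit{Keywords:} Martingale arrays, Strong law of large numbers, Maximal
inequalities, Nested filtrations.

\section{Strong law of large numbers with row-dependent filtrations}

Consider a martingale-difference array $\{D_{n,i},\F_{n,i},\;1\le i\le n\}$,
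$n\ge1$. Thus $\F_{n,i}$ increases with $i$, $\F_{n,0}$ is trivial, and $D_{n,i}$
is integrable and $\F_{n,i}$-measurable with $\E(D_{n,i}|\F_{n,i-1})=0$. Put
\[
M_{n,k}=\sum_{i=1}^kD_{n,i},\qquad R_n=\sum_{i=1}^{n-1}(D_{n,i}-D_{n-1,i}).
\]
The array has a \emph{common filtration} if $\F_{n,i}$ does not depend on $n$.
Throughout, $\{c_n\}$ is positive and non-increasing, and the question is whether
$c_nM_{n,n}\to0$ almost surely.

For general filtrations, the usual approach is complete convergence; see Ghosal
and Chandra \cite{GC}, Hao and Liu \cite{HL}, and the optimal tail bounds of
Lesigne and Voln\'y \cite{LV}. It uses only the law of each row, so it gains
nothing when consecutive rows are close. Atchad\'e \cite{A} exploited such
closeness by extending the inequality of Chow \cite{Chow} and Birnbaum and
Marshall \cite{BM} to arrays.

\begin{theorem}[{\cite[Corollary 1.1]{A}}]\label{thm:A}
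Assume a common filtration, and let $S_{n,k}=M_{n,n}+\sum_{j=n+1}^kD_{j,j}$ for
$k\ge n$. Suppose that for some $p\ge1$ we have $\sum_nc_n\|R_n\|_p<\infty$ and,
for every $n_0$,
\[
c_n^p\,\E|S_{n_0,n}|^p+\sum_{k\ge n}(c_k^p-c_{k+1}^p)\,\E|S_{n,k}|^p
\longrightarrow0 .
\]
Then $c_nM_{n,n}\to0$ almost surely.
\end{theorem}

We ask how much of this survives when the filtration depends on the row. Fix
$1<p<\infty$ and $\alpha\ge0$. We work with the following condition, which is of
the form checked in the kernel regression application of \cite{A}.
\begin{itemize}
\item[\textbf{A1}] $\|D_{n,i}\|_p\le1$ for $i\le n$, and
$\|D_{n,i}-D_{n-1,i}\|_p\le n^{-\alpha}$ for $i<n$.
\end{itemize}
Corollary \ref{cor:main} below finds all $\{c_n\}$ for which A1 alone implies the
strong law. For example, let $p=2$ and $\alpha=1$. With a common filtration,
Theorem \ref{thm:A} gives $M_{n,n}=o(n^\gamma)$ for every $\gamma>1/2$. Without
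one, the exact range is $\gamma>3/4$. A loss in the exponent occurs for some
$\alpha$ precisely when $p<2+\sqrt2$. Section \ref{sec:nested} treats the
intermediate case of nested filtrations.

We write $c,C$ for positive constants that may change from line to line. They
depend only on $p$, and on $\alpha$ where it appears, as do the constants in
$\asymp$. Set $\beta=\max(p/2,1)$. The inequalities of Doob and Burkholder
\cite[Chapter 2]{HH} give, for martingale differences $d_1,\dots,d_N$,
\begin{equation}\label{eq:burk}
\E\max_{k\le N}\Big|\sum_{i\le k}d_i\Big|^p\le CN^\beta\max_i\E|d_i|^p .
\end{equation}

We begin with finitely many rows. Let $N,L\ge1$ be integers and $\delta>0$. An
\emph{$(N,L,\delta)$-block} consists of martingale-difference sequences
$\{D_{\ell,i},\F_{\ell,i},\;1\le i\le n_\ell\}$, $0\le\ell<L$, of lengths
$n_0\le\dots\le n_{L-1}\le N$, such that
\[
\|D_{\ell,i}\|_p\le1\quad(i\le n_\ell),\qquad
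\|D_{\ell,i}-D_{\ell-1,i}\|_p\le\delta\quad(i\le n_{\ell-1}).
\]
Its partial sums are again denoted $M_{\ell,k}$, and
$\overline M=\max_{\ell,k}|M_{\ell,k}|$. Define
\[
\kappa(s)=1+L\min(1,s\delta),\qquad
\rho=\frac{\kappa(\sqrt N)}{\kappa(1)}\in[1,\sqrt N],
\]
\[
H_1=\kappa(1)\big(N\log(e\rho)\big)^{p/2},\qquad
H_2=N\,\kappa(N^{1-1/p}),\qquad H=H_1+H_2 .
\]

\begin{theorem}\label{thm:main}
Let $1<p<\infty$, $N,L\ge1$ and $\delta>0$.
\begin{itemize}
\item[(a)] Every $(N,L,\delta)$-block satisfies $\E\,\overline M^{\,p}\le CH$.
\item[(b)] For every $\lambda>0$ there is an $(N,L,\delta)$-block, with all rows
of length $N$, such that
\[
\p\Big(\max_\ell|M_{\ell,N}|\ge\lambda\Big)\ge c\min(1,\lambda^{-p}H).
\]
\end{itemize}
\end{theorem}

The proof uses three lemmas. The first is a discrete form of an argument that
goes back to Whittle \cite{W}; see also \cite{BM}.

\begin{lemma}\label{lem:var}
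Let $X_0,\dots,X_{L-1}\ge0$ satisfy $\E X_\ell^p\le B$ and
$\|(X_{\ell-1}-X_\ell)_+\|_p\le d$. Then
\[
\E\max_\ell X_\ell^p\le B+L\min(B,\;pB^{1-1/p}d).
\]
\end{lemma}

\begin{proof}
We have $\max_\ell X_\ell^p\le X_{L-1}^p+\sum_\ell(X_{\ell-1}^p-X_\ell^p)_+$. Now
use $(x^p-y^p)_+\le\min(x^p,\,px^{p-1}(x-y)_+)$ and H\"older's inequality.
\end{proof}

The difference of two rows need not be a martingale. We therefore compare each
row with its observed quadratic variation, which does not involve the filtration.
The next lemma is related to the self-normalized inequalities of
\cite{BT,PKL,FGL}. From that theory we borrow the bound $e^{x-x^2}\le1+x$ for
$x\ge-1/2$, and from Burkholder \cite{B} the good-$\lambda$ method. It is
essential for us that the last term below does not grow with $t$.

\begin{lemma}\label{lem:self}
Let $d_1,\dots,d_N$ be martingale differences in $L^p$. Put
$M_k=\sum_{i\le k}d_i$, $M^*=\max_k|M_k|$ and $Q_k=(\sum_{i\le k}d_i^2)^{1/2}$.
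For $t\ge72$,
\[
\E\max_{k\le N}\big(|M_k|-\sqrt t\,Q_k\big)_+^p
\le Ce^{-t/72}\,\E(M^*)^p+C\sum_{i=1}^N\E|d_i|^p .
\]
\end{lemma}

\begin{proof}
Let $r=p+1$ and $b=t/72\ge1$. Define $\Phi(z)=e^z$ for $z\le0$ and
$\Phi(z)=(1+z/r)^r$ for $z\ge0$. This function is increasing, convex and $C^1$.
We claim that for $z\le b$ and all real $x$,
\begin{equation}\label{eq:Phi}
\Phi(z+x-x^2)\le\Phi(z)+\Phi'(z)x+C\min(|x|^r,\,b^{r-1}|x|).
\end{equation}
Since $\log\Phi'$ is $1$-Lipschitz, $\Phi(z+u)-\Phi(z)\le\Phi'(z)(e^u-1)$ for all
real $u$. This proves (\ref{eq:Phi}) for $x\ge-1/2$. Now let $x=-s<-1/2$, so that
$x-x^2\le-3s/2$. If $z>9rs/2$, then
\[
\Phi'(z-3s/2)\ge\big(1-\tfrac1{3r}\big)^{r-1}\Phi'(z)\ge\tfrac23\Phi'(z),
\]
and convexity gives $\Phi(z-3s/2)\le\Phi(z)-s\Phi'(z)$. If $z\le9rs/2$, then the
left side of (\ref{eq:Phi}) is at most $\Phi(z)$, while
$s\Phi'(z)\le Cs\min(s,b)^{r-1}$. The claim follows.

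Fix $\lambda>0$ and put $\theta=12b/\lambda$. Let $\sigma$ be the first $k$ with
$M_k\ge\lambda/3$. Let
\[
Z_k=-b+\sum_{\sigma<i\le k}(\theta d_i-\theta^2d_i^2),
\]
and let $\tau$ be the first $k$ with $Z_k\ge b$. Both times are infinite if there
is no such $k$. Suppose that $\max_i|d_i|\le\lambda/3$ and that
$\sqrt t\,Q_k\le\lambda\le M_k$ for some $k$. Then $M_k-M_\sigma\ge\lambda/3$, so
$Z_k\ge-b+4b-2b=b$ and $\tau\le N$.

Apply (\ref{eq:Phi}) with $z=Z_{i-1}$ and $x=\theta d_i$ on the predictable event
$\{\sigma<i\le\tau\}$, sum over $i$, and take expectations. With
$\psi(x)=\min(|x|^r,|x|)$, this gives
\[
\Phi(b)\,\p(\tau\le N)\le e^{-b}\,\p(\sigma\le N)+Cb^r\sum_i\E\psi(d_i/\lambda).
\]
We have $\Phi(b)\ge\max(1,(b/r)^r)$ and
$\p(|d_i|>\lambda/3)\le3^r\E\psi(d_i/\lambda)$. Treating $-M$ in the same way, we
obtain
\[
\p\big(\exists k:\ \sqrt t\,Q_k\le\lambda\le|M_k|\big)
\le2e^{-b}\,\p(M^*\ge\lambda/3)+C\sum_i\E\psi(d_i/\lambda).
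\]
Integrate against $p\lambda^{p-1}d\lambda$. On the left use $(v-u)^p\le v^p-u^p$
for $0\le u\le v$. On the right use
$\int_0^\infty\lambda^{p-1}\psi(x/\lambda)\,d\lambda=C|x|^p$, which holds because
$1<p<r$.
\end{proof}

The third lemma supplies a slowly moving weight for the examples.

\begin{lemma}\label{lem:bump}
Let $\eps>0$ and $K=1+L\min(1,\eps)$, and let $U$ be uniform on
$\mathbb Z/L\mathbb Z$. There is a function $g\ge0$ on $\mathbb Z/L\mathbb Z$ with
\[
\|g(U)\|_p\le1,\qquad\|g(U+1)-g(U)\|_p\le\eps,
\]
and with the following property. For each $u$ there is an interval
$I(u)\subset\{0,\dots,L-1\}$ of at least $cL/K$ points such that
$g(u+\ell)\ge cK^{1/p}$ for $\ell\in I(u)$.
\end{lemma}

\begin{proof}
We may assume $\eps\le1$. Let $w=\lceil1/\eps\rceil$. If $L<4w$, then $K\le9$ and
$g\equiv1$ works. Otherwise $L/w\asymp K$, and we take
$g(u)=(L/2w)^{1/p}(1-|u|/w)_+$, where $|u|$ is the cyclic distance to $0$. Both
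$g$ and its increment are supported on at most $2w$ points, which gives the norm
bounds. The arc $\{|u|\le w/2\}$ has at least $w$ points. Each of its translates
contains an interval of $\{0,\dots,L-1\}$ with at least $w/2$ points.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Let $M_\ell^*=\max_{k\le n_\ell}|M_{\ell,k}|$. The lengths are non-decreasing, so
the triangle inequality gives $\|(M_{\ell-1}^*-M_\ell^*)_+\|_p\le N\delta$. If
$p\le2$, then (\ref{eq:burk}) and Lemma \ref{lem:var} already give
$\E\,\overline M^{\,p}\le CH_2$.

Let $p>2$. Put $Q_{\ell,k}=(\sum_{i\le k}D_{\ell,i}^2)^{1/2}$ and
$\overline Q=\max_{\ell,k}Q_{\ell,k}$. By Minkowski's inequality in $L^{p/2}$,
\[
\|Q_{\ell,n_\ell}\|_p\le\sqrt N,\qquad
\Big\|\max_{k\le n_{\ell-1}}|Q_{\ell,k}-Q_{\ell-1,k}|\Big\|_p\le\sqrt N\delta .
\]
Lemma \ref{lem:var} therefore yields
\begin{equation}\label{eq:Q}
\E\,\overline Q^{\,p}\le p\,\kappa(1)N^{p/2}.
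\end{equation}
Take $t=144\log(e\rho)$ and
$G_\ell=\max_{k\le n_\ell}(|M_{\ell,k}|-\sqrt t\,Q_{\ell,k})_+$. By Lemma
\ref{lem:self} and (\ref{eq:burk}),
\[
\E G_\ell^p\le C(\rho^{-2}N^{p/2}+N).
\]
Since $t\le CN$, we also have
$\|(G_{\ell-1}-G_\ell)_+\|_p\le N\delta+\sqrt{tN}\delta\le CN\delta$. The function
$\Psi(B)=B+L\min(B,B^{1-1/p}N\delta)$ is concave with $\Psi(0)=0$, hence
subadditive. Using Lemma \ref{lem:var} and then $2(1-1/p)\ge1$, we get
\[
\E\max_\ell G_\ell^p\le C\Psi(\rho^{-2}N^{p/2})+C\Psi(N)
\le C\rho^{-1}N^{p/2}\kappa(\sqrt N)+CH_2\le CH .
\]
Finally $\overline M\le\sqrt t\,\overline Q+\max_\ell G_\ell$, and
$t^{p/2}\,\E\,\overline Q^{\,p}\le CH_1$ by (\ref{eq:Q}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
\emph{Step 1: reduction to one level.} Suppose that a block satisfies
\begin{equation}\label{eq:level}
\p\big(\max_\ell|M_{\ell,N}|\ge a\big)\ge c .
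\end{equation}
For $\lambda>a$, multiply it by $(\lambda/a)\one_A$, where $A$ is an independent
event of probability $(a/\lambda)^p$, and add $A$ to every $\F_{\ell,i}$ with
$i\ge1$. The $L^p$ norms are unchanged, and the level $\lambda$ is now reached
with probability at least $c(a/\lambda)^p$. So it suffices to obtain
(\ref{eq:level}) with $a^p=cH_2$, and with $a^p=cH_1$.

\emph{Step 2: the term $H_2$.} The rows will share their jumps, but the
compensators of these jumps will be carried by different events. Let $T$ be
uniform on $\{1,\dots,2N\}$, and set
\[
\eta_i=\frac{\one_{\{T\ge i\}}}{2N-i+1}-\one_{\{T=i\}},\qquad1\le i\le N .
\]
These are martingale differences for $\sigma(\min(T,i+1))$, and
$\|\eta_i\|_p\le2N^{-1/p}$. Take $g$ and $U$ from Lemma \ref{lem:bump} with
$\eps=N^{1-1/p}\delta$ and with $U$ independent of $T$. Define
\[
U_\ell=U+\ell\,\one_{\{T>N\}},\qquad
D_{\ell,i}=\tfrac12N^{1/p}g(U_\ell)\,\eta_i .
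\]
For each fixed $\ell$, the variable $U_\ell$ is uniform and independent of $T$.
Hence row $\ell$ is a martingale-difference sequence for
$\F_{\ell,i}=\sigma(U_\ell,\min(T,i+1))$, and $\|D_{\ell,i}\|_p\le1$. All rows
coincide on $\{T\le N\}$, and $1/(2N)\le\eta_i\le1/N$ on $\{T>N\}$. Thus
\[
\|D_{\ell,i}-D_{\ell-1,i}\|_p\le N^{1/p-1}\eps=\delta .
\]
On $\{T>N\}$, which has probability $1/2$, we have
$\max_\ell M_{\ell,N}\ge\frac14N^{1/p}\max g\ge cH_2^{1/p}$.

\emph{Step 3: Gaussian blocks.} Suppose that $Z_0,\dots,Z_{L-1}$ are jointly
Gaussian, that each is a standard normal vector in $\mathbb R^N$, and that
$\|Z_{\ell,i}-Z_{\ell-1,i}\|_2\le\delta$. Take $g$ and an independent $U$ from
Lemma \ref{lem:bump} with $\eps=\delta$. Then
\begin{equation}\label{eq:gauss}
D_{\ell,i}=\frac{g(U+\ell)\,Z_{\ell,i}}{2\|Z_{0,1}\|_p},\qquad
\F_{\ell,i}=\sigma(U,\;Z_{\ell,j},\,j\le i)
\end{equation}
defines an $(N,L,\delta)$-block.

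Suppose also that each $I(u)$ contains $m\ge1$ indices $\ell$ for which the sums
$N^{-1/2}\sum_iZ_{\ell,i}$ have pairwise correlations at most $1/2$. By Slepian's
inequality \cite{S}, the maximum of these $m$ sums stochastically dominates
$2^{-1/2}(\zeta_0+\max_{1\le j\le m}\zeta_j)$, where the $\zeta_j$ are independent
standard normal variables. It therefore exceeds $c\sqrt{\log(em)}$ with
probability at least $c$. Conditioning on $U$ gives (\ref{eq:level}) with
\begin{equation}\label{eq:gausslevel}
a^p=c\,\kappa(1)\big(N\log(em)\big)^{p/2}.
\end{equation}

\emph{Step 4: the term $H_1$.} It remains to arrange $m\ge c\rho$ in Step 3. For
$N=1$ we have $\rho=1$, and identical rows will do. Otherwise we may assume that
$N$ is a power of two, by filling unused columns with zeros. This changes $H_1$
by a bounded factor. Let $v_0,\dots,v_{N-1}$ be the orthonormal Walsh basis. Its
entries are $\pm N^{-1/2}$, and $v_0=N^{-1/2}(1,\dots,1)$. Put
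$q=\lceil3/(\sqrt N\delta)\rceil$.

Start from a standard normal vector $Z_0$ and proceed in rounds of $q$ steps. For
$(j-1)q<\ell\le jq$ let $Z_\ell=O_jZ_{\ell-1}$, where $O_j$ is the rotation by
$\pi/(2q)$ in the plane of $v_0$ and $v_{f(j)}$, and $f(j)$ runs cyclically
through $1,\dots,N-1$. Each $Z_\ell$ is standard normal. Each coordinate vector
of $\mathbb R^N$ has a projection of length $\sqrt{2/N}$ on the plane of
rotation, so
\[
\|Z_{\ell,i}-Z_{\ell-1,i}\|_2\le\frac{\pi}{2q}\sqrt{2/N}\le\delta .
\]
Up to sign, round $j$ exchanges the Walsh coordinates $0$ and $f(j)$. Hence the
variables $v_0\cdot Z_{(j+s)q}$, $0\le s<N$, are up to sign distinct Walsh
coordinates of $Z_{jq}$, and are independent. We can thus take
\[
m=\max\Big(1,\ \min\Big(N,\Big\lfloor\frac{cL}{q\,\kappa(1)}\Big\rfloor\Big)\Big).
\]
Since $1/q\ge\frac14\min(1,\sqrt N\delta)$, we have
$L/(q\kappa(1))\ge(\rho-1)/4$. Together with $\rho\le N$ this gives $m\ge c\rho$.
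\end{proof}

We return to triangular arrays. Write $\langle x\rangle=\min(1,\max(0,x))$. Let
$\Lambda(n)=\log(en)$ if $0<\alpha<3/2$, and $\Lambda(n)=1$ otherwise. Set
\[
h(n)=n^{p/2+\langle1-\alpha\rangle}\Lambda(n)^{p/2}
+n^{1+\langle2-1/p-\alpha\rangle}.
\]

\begin{corollary}\label{cor:main}
Let $1<p<\infty$ and $\alpha\ge0$, and let $\{c_n\}$ be positive and
non-increasing. Then $c_nM_{n,n}\to0$ almost surely for every
martingale-difference array satisfying A1 if and only if
\begin{equation}\label{eq:test}
\sum_{n\ge1}\frac{c_n^p\,h(n)}{n}<\infty .
\end{equation}
If the series diverges, some such array has $\limsup_nc_n|M_{n,n}|=\infty$ almost
surely.
\end{corollary}

\begin{proof}
When $L\asymp N$ and $\delta\asymp N^{-\alpha}$, we have
$\kappa(N^s)\asymp N^{\langle1+s-\alpha\rangle}$. In particular
$\rho\asymp N^{\langle3/2-\alpha\rangle-\langle1-\alpha\rangle}$, and this
exponent is positive exactly when $0<\alpha<3/2$. Hence $H\asymp h(N)$. Note also
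that $h$ is increasing and $h(2n)\le Ch(n)$.

The rows $2^j\le n<2^{j+1}$ form a $(2^{j+1},2^j,2^{-j\alpha})$-block. Under
(\ref{eq:test}), Theorem \ref{thm:main}(a) gives
\[
\sum_j\E\max_{2^j\le n<2^{j+1}}|c_nM_{n,n}|^p\le C\sum_jc_{2^j}^p\,h(2^j)<\infty,
\]
and the strong law follows.

Suppose that the series diverges, and let $N_j=4^j$. Then
$\sum_jc_{3N_j}^ph(N_j)=\infty$. Choose $a_j\to\infty$ so slowly that
$\lambda_j=a_j/c_{3N_j}$ satisfies $\sum_j\min(1,\lambda_j^{-p}h(N_j))=\infty$.
Take independent $(N_j,N_j,(3N_j)^{-\alpha})$-blocks $D^{(j)}$ from Theorem
\ref{thm:main}(b) at the levels $\lambda_j$, and independent fair signs $s_j$.
For $i\le n$ define
\[
D_{n,i}=s_jD^{(j)}_{\ell_j(n),\,i-N_j}\quad\text{if }N_j<i\le2N_j,
\qquad\ell_j(n)=\min\big(N_j-1,(n-2N_j)_+\big),
\]
and put zeros in all other columns. Let $\F_{n,i}$ be generated by $s_j$ and
$\F^{(j)}_{\ell_j(n),\min(i-N_j,N_j)}$ for all $j$ with $N_j<i$. This is a
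martingale-difference array. The entries taken from block $j$ change only in rows
$2N_j<n<3N_j$, so A1 holds.

For $2N_j\le n<3N_j$ we have $M_{n,n}=V_j+s_jM^{(j)}_{n-2N_j,N_j}$, where $V_j$ is
determined by the earlier blocks and signs. Recall that
$\max(|v+x|,|v-x|)\ge|x|$. Conditionally on the earlier blocks and signs, the
event
\[
\max_{2N_j\le n<3N_j}c_n|M_{n,n}|\ge a_j
\]
therefore has probability at least $c\min(1,\lambda_j^{-p}h(N_j))$. By L\'evy's
conditional Borel--Cantelli lemma, almost surely it occurs for infinitely many
$j$.
\end{proof}

\begin{remark}\label{rem:common}
For comparison, the corresponding question for a common filtration is elementary.
Differences of rows are then martingales, so (\ref{eq:burk}) gives
$\|(M^*_{\ell-1}-M^*_\ell)_+\|_p\le CN^{\beta/p}\delta$, and Lemma \ref{lem:var}
gives $\E\,\overline M^{\,p}\le C\kappa(1)N^\beta$. This order is attained in
(\ref{eq:level}) by $D_{\ell,i}=g(U+\ell)\xi_i$. Here $\eps=\delta$, and the
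$\xi_i$ are independent, symmetric and independent of $U$. For $p\ge2$ take
$|\xi_i|=1$. For $p<2$ take $|\xi_i|=N^{1/p}$ with probability $1/N$, and
$\xi_i=0$ otherwise. Step 1 and the construction in Corollary \ref{cor:main}
preserve a common filtration. So the criterion in this case is (\ref{eq:test})
with $h(n)$ replaced by $n^{\beta+\langle1-\alpha\rangle}$.
\end{remark}

\begin{remark}\label{rem:critical}
Define the growth exponent of a class of arrays as the infimum of those $\gamma$
for which $M_{n,n}=o(n^\gamma)$ almost surely throughout the class. Under A1, the
exponents for common and for arbitrary filtrations are respectively
\[
\gamma_0=\frac{\beta+\langle1-\alpha\rangle}{p},\qquad
\gamma_1=\max\Big(\frac12+\frac{\langle1-\alpha\rangle}p,\
\frac{1+\langle2-1/p-\alpha\rangle}p\Big).
\]
Subtracting, we find
\[
p(\gamma_1-\gamma_0)
=\Big(\min\big(\alpha,\ 1-\tfrac1p,\ 2-\tfrac1p-\alpha\big)
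-\big(\tfrac p2-1\big)_+\Big)_+ .
\]
This vanishes for every $\alpha\ge0$ if and only if $p/2-1\ge1-1/p$, that is,
$p\ge2+\sqrt2$. For $1<p\le2$, the ordinary law $M_{n,n}/n\to0$ follows from A1
exactly when $\alpha>3-p-1/p$. With a common filtration the condition is
$\alpha>2-p$.
\end{remark}

Theorem \ref{thm:A} measures stability through $R_n$ alone. Without a common
filtration, no smallness condition on $R_n$ can save it. Indeed, suppose that
$p\ge2$, $\|D_{n,i}\|_p\le1$ and $R_n\equiv0$. Then $S_{n,k}=M_{k,k}$ for
$k\ge n$. By (\ref{eq:burk}), all the moment conditions of Theorem \ref{thm:A}
hold for $c_n=n^{-\gamma}$ with $\gamma>1/2$. The true threshold is larger.

\begin{proposition}\label{prop:R}
Let $p\ge2$. Every martingale-difference array with $\|D_{n,i}\|_p\le1$ and
$R_n\equiv0$ satisfies $M_{n,n}=o(n^\gamma)$ almost surely for
$\gamma>\frac12+\frac1{2p}$. There is such an array with
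$\limsup_nn^{-1/2-1/(2p)}|M_{n,n}|>0$ almost surely.
\end{proposition}

The diagonal of such an array is a very-weak martingale in the sense of Hayes
\cite{Hayes}, who showed that these processes share the laws of their consecutive
pairs with a martingale. We prescribe these laws and then choose the paths.

\begin{proof}
We have $\|M_{n,n}-M_{n-1,n-1}\|_p\le1$. Lemma \ref{lem:var} and (\ref{eq:burk})
give $\E\max_{N\le n<2N}|M_{n,n}|^p\le CN^{(p+1)/2}$. Summing over dyadic $N$
proves the first assertion.

For the example, let $N=4^j$ with $j\ge2$, and $w=\sqrt N$. Let
$(W_k)_{0\le k\le N}$ be a simple random walk from $0$ with probability $1/w$, and
identically zero otherwise. Give the edge from $(k-1,x)$ to $(k,y)$ the weight
$\p(W_{k-1}=x,W_k=y)$. For even $s\in[N/4,N/2]$ consider the path
\[
\pi_s(k)=(w-|k-s-w|)_+,\qquad0\le k\le N .
\]
A non-horizontal edge lies on at most one of these paths. If it lies on one, its
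weight is at least $c/(w\sqrt N)=c/N$, by the local limit theorem. The horizontal
edges at height zero have weight $1-1/w\ge1/2$. For a small $c$, we can therefore
give mass $c/N$ to each $\pi_s$ without exceeding any edge weight. The remaining
weights form a nonnegative flow that is conserved at every intermediate vertex,
and so are a mixture of paths from time $0$ to time $N$. We obtain a process $X$
such that $(X_{k-1},X_k)$ has the law of $(W_{k-1},W_k)$ for each $k$, and
$\p(\max_kX_k\ge w)\ge c$.

On an enlarged space, choose for each $k$ a copy $W^{(k)}$ of $(W_0,\dots,W_k)$
whose last two values are $X_{k-1}$ and $X_k$. The increments of $w^{1/p}W^{(k)}$
are martingale differences in their natural filtration, with $L^p$ norm one. In
row $n>N$, place these increments for $k=\min(n-N,N)$ in columns $N+1,\dots,N+k$.
Do this independently for all $N=4^j$, multiply the $j$th part by an independent
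fair sign, and put zeros elsewhere. Give each row its natural filtration. Since
$W^{(k)}_{k-1}=X_{k-1}=W^{(k-1)}_{k-1}$, we have $R_n\equiv0$. Conditionally on the
earlier parts, $\max_{N<n\le2N}|M_{n,n}|\ge w^{1+1/p}$ with probability at least
$c$. L\'evy's lemma completes the proof.
\end{proof}

\section{Martingale arrays with nested filtrations}\label{sec:nested}

The central limit theory of martingale arrays often uses the following weakening
of a common filtration \cite[Chapter 3]{HH}.
\begin{itemize}
\item[\textbf{B1}] $\F_{n,i}\subset\F_{n+1,i}$ for $1\le i\le n$.
\end{itemize}
Under B1, Doob's inequality can be applied down each column, and this controls
the moving compensators of Step 2. A Gaussian effect like that of Step 4
nevertheless persists. To produce it we iterate a Blaschke filter. This is a
discrete counterpart of the classical non-canonical representations of Brownian
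motion; see Jeulin and Yor \cite{JY}.

\begin{theorem}\label{thm:nested}
Consider the class of martingale-difference arrays satisfying A1 and B1.
\begin{itemize}
\item[(a)] For $1<p<\infty$ and $\alpha\ge0$, its growth exponent is $\gamma_0$.
\item[(b)] Let $p>2$ and $0<\alpha<1$, and let $\{c_n\}$ be positive and
non-increasing. Then $c_nM_{n,n}\to0$ almost surely for every array in the class
if and only if
\begin{equation}\label{eq:nestedtest}
\sum_{n\ge2}c_n^p\,n^{p/2-\alpha}(\log n)^{p/2}<\infty .
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Let $N$ be a power of two, and view the rows $N/2\le n<N$ as
a block. Then $L=N/2$ and $K:=\kappa(1)\asymp N^{\langle1-\alpha\rangle}$. Put
$Y_i=\max_\ell|D_{\ell,i}|$; maxima in column $i$ are taken over the rows that
contain it. Lemma \ref{lem:var} gives $\E Y_i^p\le pK$. Also
$\E\,\overline Q^{\,p}\le pKN^\beta$, by (\ref{eq:Q}) if $p>2$ and by
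$\overline Q^{\,p}\le\sum_iY_i^p$ if $p\le2$.

Given $\lambda>0$, set $x=2\log(eN)$, $\theta=3x/\lambda$ and $y=1/(2\theta)$.
Define
\[
A_{\ell,k}=\sum_{i\le k}
\E\big(|D_{\ell,i}|\one_{\{|D_{\ell,i}|>y\}}\,\big|\,\F_{\ell,i-1}\big),
\qquad\overline A=\max_{\ell,k}A_{\ell,k}.
\]
For every real $u$ we have $e^{u-u^2}\le1+u+|u|\one_{\{|u|>1/2\}}$. Hence
$\exp(\pm\theta M_{\ell,k}-\theta^2Q_{\ell,k}^2-\theta A_{\ell,k})$ is a
supermartingale in $k$. Its maximum reaches $e^x$ with probability at most
$e^{-x}$. Outside an event of probability $2Le^{-x}\le1/N$, we thus have
$\overline M<\theta\overline Q^{\,2}+\overline A+\lambda/3$.

Let $1<s<p$. By B1, $\E(Y_i\one_{\{Y_i>y\}}|\F_{\ell,i-1})$ is a martingale in
$\ell$. Doob's inequality in $L^s$ gives
\[
\E\,\overline A\le\frac s{s-1}\sum_i\|Y_i\one_{\{Y_i>y\}}\|_s
\le\frac s{s-1}\,Ny\,(pKy^{-p})^{1/s}.
\]
Apply Markov's inequality to the events $\{\theta\overline Q^{\,2}>\lambda/3\}$
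and $\{\overline A>\lambda/3\}$. With $C_s$ depending also on $s$, we get
\begin{equation}\label{eq:nestedtail}
\p(\overline M\ge\lambda)\le\frac1N+C\,\frac{KN^\beta x^{p/2}}{\lambda^p}
+C_sN\Big(\frac{Kx^p}{\lambda^p}\Big)^{1/s}.
\end{equation}
Suppose that $\lambda^p\ge KN^{1+\eps}$ for some $\eps>0$ and all large $N$.
Choosing $s<\min(p,1+\eps)$ then makes the last term summable over dyadic $N$.

For (a), take $\lambda=N^\gamma$ with $\gamma>\gamma_0$. All terms of
(\ref{eq:nestedtail}) are summable, so the exponent is at most $\gamma_0$. It is
at least $\gamma_0$ by Remark \ref{rem:common}. For (b), take
$\lambda=\eta/c_{N/2}$ with $\eta>0$ arbitrary. Under (\ref{eq:nestedtest}) the
middle term is summable. In particular $\lambda^p\ge KN^{p/2}$ for large $N$. As
$p>2$, the last term is summable too, and the Borel--Cantelli lemma gives the
strong law.

\emph{Necessity in (b).} Let $L=N$ and $\delta=(3N)^{-\alpha}$. Put
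\[
\nu=\tfrac12\min(\delta^2,1/N),\qquad b=1-\nu,\qquad
\varphi(z)=\frac{b-z}{1-bz}.
\]
Let $(\xi_i)_{i\in\mathbb Z}$ be independent standard normal variables. The map
$z^i\mapsto\xi_i$ extends to an isometry on the square-integrable functions on the
unit circle with real Fourier coefficients. For $i\in\mathbb Z$, let $Z_{\ell,i}$
be the image of $z^i\varphi^\ell$. Since $|\varphi|=1$ on the circle, each
sequence $(Z_{\ell,i})_{i\in\mathbb Z}$ consists of independent standard normal
variables, and
\[
\|Z_{\ell,i}-Z_{\ell-1,i}\|_2^2=2-2\varphi(0)=2\nu\le\delta^2 .
\]
Moreover $z^i\varphi^{\ell-1}=z^i\varphi^\ell\,\overline\varphi$, and
$\overline\varphi$ contains only non-positive powers of $z$. So $Z_{\ell-1,i}$
lies in the closed span of $\{Z_{\ell,j},\,j\le i\}$. Form the block
(\ref{eq:gauss}) from columns $1,\dots,N$. In its filtrations let $j$ range over
all integers $j\le i$, and complete the $\sigma$-fields. Then
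$\F_{\ell-1,i}\subset\F_{\ell,i}$.

Write $\varphi^k=\sum_{j\ge0}\varphi_{k,j}z^j$. The correlation between
$\sum_{i=1}^NZ_{\ell,i}$ and $\sum_{i=1}^NZ_{\ell+k,i}$ is
\[
r_k=\frac1N\sum_{j=0}^{N-1}(N-j)\varphi_{k,j}
=\frac1{2\pi\mathrm iN}\oint\frac{\varphi(z)^k}{(1-z)^2z^N}\,dz,
\]
where we integrate over $z=(1-\frac1{2N})e^{\mathrm i\omega}$, $|\omega|\le\pi$.
On this circle $|z|^{-N}\le2$ and $|1-z|\asymp|1-bz|\asymp v$, where
$v=1/N+|\omega|$. Consequently
\[
1-|\varphi(z)|^2=\frac{(1-b^2)(1-|z|^2)}{|1-bz|^2}\ge\frac{c\nu}{Nv^2},
\]
and for $k\ge1$,
\[
|r_k|\le\frac CN\int_0^\infty v^{-2}\exp\Big(-\frac{ck\nu}{Nv^2}\Big)dv
\le\frac C{\sqrt{kN\nu}} .
\]
Thus $r_k\le1/2$ whenever $k\ge C\max(1,N^{2\alpha-1})$. The intervals $I(u)$ have
at least $cN^\alpha$ points, so Step 3 applies with
$m\ge cN^{\min(\alpha,1-\alpha)}$. By (\ref{eq:gausslevel}), the block satisfies
(\ref{eq:level}) with
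\[
a^p=cN^{1-\alpha}\big(N\log(eN)\big)^{p/2}.
\]
Step 1 and the construction in Corollary \ref{cor:main} both preserve nesting. If
the series (\ref{eq:nestedtest}) diverges, they turn these blocks into an array
satisfying A1 and B1 with $\limsup_nc_n|M_{n,n}|=\infty$ almost surely.
\end{proof}

\begin{remark}
For $p>2$ and $0<\alpha<1$, the exact criteria under A1 are therefore as follows.
\[
\begin{array}{ll}
\text{Common filtration:}&\sum_nc_n^p\,n^{p/2-\alpha}<\infty,\\[3pt]
\text{Nested filtrations:}&\sum_nc_n^p\,n^{p/2-\alpha}(\log n)^{p/2}<\infty,\\[3pt]
\text{Arbitrary filtrations:}&\sum_nc_n^p\big(n^{p/2-\alpha}(\log n)^{p/2}
+n^{\min(1,\,2-1/p-\alpha)}\big)<\infty .
\end{array}
\]
For $p\ge2+\sqrt2$ the last two coincide, so nesting gives no improvement at all.
Outside the range of part (b), Theorem \ref{thm:nested} determines the exponent
for nested filtrations but not the logarithmic factor.
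\end{remark}

\end{document}
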